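# The Worst-Case Robustness of the Distributed Accelerated Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much communication improves the robustness of the distributed accelerated stochastic gradient method (D-ASG) to gradient noise. For agents sharing a smooth strongly convex objective, we determine the worst-case asymptotic variance up to absolute constants, jointly in the stepsize, the condition number $\kappa$, the spectral gap and the number of agents $N$ (for even $N\ge\kappa$). On a single machine, quadratics are the worst objectives up to a constant. On a network, they can be too optimistic by a factor of order $\kappa^2$, and this factor is sharp. At stepsizes of order $1/L$, an arbitrarily large complete network can be as noisy as one isolated agent. We also obtain the exact condition for linear speedup and upper bounds for heterogeneous objectives. Finally, we show that the benefit of averaging can be lost for arbitrarily long times even under i.i.d. additive Gaussian noise.

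## 1 Introduction

Agents that learn from noisy data communicate in part so that their errors cancel. We consider $N$ agents on a connected undirected graph who solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{j=1}^N f_j(x).$$

Each $f_j$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$ and denote the minimizer by $x_*$. We use the noise model of Fallah et al. (2022).

**Assumption 1.** When node $j$ queries $y$ at iteration $k$, it receives $\nabla f_j(y)+\xi_j^{(k)}(y)$. The random maps $\xi_j^{(k)}$ are independent over $j$ and $k$. For every $y$, $\mathbb E\,\xi_j^{(k)}(y)=0$ and $\mathbb E\|\xi_j^{(k)}(y)\|^2\le\sigma^2$.

Fallah et al. measure the robustness of D-ASG by its asymptotic variance per node and per unit of noise, $J_\infty$. For stepsize $\alpha$ they prove $J_\infty=O(\sqrt\alpha/\mu^{3/2})$, a bound that agents could also achieve without communicating. For quadratics they compute $J_\infty$ exactly under isotropic noise, and show that the variance of the node average is $O(1/N)$ on every network. For general objectives they obtain a $1/N$ term together with a remainder of order $\alpha$, whose constant is left unspecified.

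One might expect the quadratic formulas to give the true order. On a single machine they do (Mohammadi et al., 2021; see also Aybat et al., 2020). We therefore ask: *what is the worst-case robustness of D-ASG on a network, and do quadratics attain it?* Table 1 gives the answer.

| Objectives | Order of $J_\infty\,\mu^{3/2}/\sqrt\alpha$ | Status |
|---|---|---|
| Arbitrary (Fallah et al.) | $1$ | upper bound |
| Common quadratic (Proposition 2) | $\frac1N+\min\left\{1,\frac{s^3}{\delta(\delta+s)}\right\}$ | tight |
| Common (Theorems 1 and 3) | $\frac1N+\min\left\{1,\frac{\alpha L\min\{\sqrt\delta,\,\kappa s\}}{\delta(\delta+s)}\right\}$ | tight for even $N\ge\kappa$ |
| Arbitrary (Theorem 1) | $\frac1N+\min\left\{1,\frac{\alpha L\min\{1,\,\kappa s\}}{\delta(\delta+s)}\right\}$ | tight if also $\kappa s\le\sqrt\delta$ |

*Table 1: Worst-case robustness over networks with spectral gap at least $\delta$. Here $s=\sqrt{\alpha\mu}$.*

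**Contributions.** First, we prove upper bounds that are explicit in every parameter. For small $\alpha$, the network contribution to the variance is $O(\kappa^2\alpha^2\sigma^2/\delta^2)$.

Second, we prove a matching lower bound, which is our main result. The disagreement between agents has mean zero, but its second moments change the function that the node average descends. We arrange for this change to resonate with the motion of the average.

Third, we show that such a resonance can also be driven by i.i.d. additive Gaussian noise.

**Other related work.** Refined analyses of decentralized SGD without momentum appear in Vogels et al. (2022), Takezawa et al. (2026) and Versini et al. (2026). Huang et al. (2024) and Sun and Yuan (2026) improve the network dependence by changing the algorithm, using tracking and multiple gossip rounds respectively. Our lower bounds concern D-ASG and do not apply to their methods.

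For local SGD, non-quadratic objectives are known to turn noise into bias (Woodworth et al., 2020; Glasgow et al., 2022). Nesterov's method is known to be unstable on such objectives (Yuan and Ma, 2020; Attia and Koren, 2021) and to accumulate adversarial oracle errors (Devolder et al., 2014). Jakovetić et al. (2014) treat disagreement as an error of this kind. To our knowledge, it was not known whether disagreement generated by unbiased noise can actually accumulate in this way.

Our upper bounds use the inexact-gradient arguments of Devolder et al. and Schmidt et al. (2011). We first subtract the linear response to the noise, as in Da Prato and Debussche (2003). Circular orbits and squared distances to convex sets appear in the heavy-ball counterexamples of Goujaud et al. (2023). We also use the interpolation theorem of Taylor et al. (2017).

**Notation.** $\mathcal S_{\mu,L}$ is the class of $\mu$-strongly convex $L$-smooth functions. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise. We identify $\mathbb C$ with $\mathbb R^2$, and $W$ with $W\otimes I_d$. The node average is $\bar x$. For a sequence, $\|\cdot\|_1$ and $\|\cdot\|_2$ are its $\ell^1$ and $\ell^2$ norms.

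## 2 Distributed Accelerated Stochastic Gradient and Its Robustness

### 2.1 The method

Let $W$ be a symmetric doubly stochastic matrix with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$, and let $F(x)=\sum_jf_j(x_j)$. With $s=\sqrt{\alpha\mu}$ and $\beta=(1-s)/(1+s)$, D-ASG is

$$x^{(k+1)}=Wy^{(k)}-\alpha\big(\nabla F(y^{(k)})+\xi^{(k)}\big),\qquad y^{(k)}=(1+\beta)x^{(k)}-\beta x^{(k-1)}.\tag{1}$$

**Assumption 2.** $N\ge2$, $\alpha L\le\frac14$, $0<\delta\le\frac14$, and $2\alpha L\le\lambda_N\le\lambda_2\le1-\delta$.

Both assumptions hold throughout. Without noise, (1) converges to the minimizer $x^\infty$ of $F(x)+\frac1{2\alpha}x^T(I-W)x$. Define

$$J_\infty=\frac{\limsup_k\operatorname{Var}(x^{(k)})}{\sigma^2N}\ \le\ E_\infty=\frac{\limsup_k\mathbb E\|x^{(k)}-x^\infty\|^2}{\sigma^2N},$$

and

$$\mathcal J(t)=\frac{\sqrt\alpha}{\mu^{3/2}}\left(\frac1N+\min\Big\{1,\frac{t}{\delta(\delta+s)}\Big\}\right).$$

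A *worst case* is taken over the dimension, the objectives, the noise and $W$, with $\alpha,\mu,L,\delta,N$ fixed.

### 2.2 Robustness to gradient noise

**Theorem 1.** *For all $f_1,\dots,f_N\in\mathcal S_{\mu,L}$,*

$$E_\infty\lesssim\mathcal J\big(\alpha L\min\{1,\kappa s\}\big).$$

*If $f_1=\dots=f_N$, then*

$$E_\infty\lesssim\mathcal J\big(\alpha L\min\{\sqrt\delta,\kappa s\}\big).$$

All proofs are in the appendices.

### 2.3 Quadratic objectives

The following benchmark is essentially a consequence of the variance formula of Fallah et al.

**Proposition 2.** *Over common quadratic objectives in $\mathcal S_{\mu,L}$, the worst-case $J_\infty$ is of order $\mathcal J(s^3)$.*

## 3 Matching Lower Bounds

### 3.1 General noise

**Theorem 3.** *Let $N\ge\kappa$ be even. There are a matrix $W$, a common objective $f\in\mathcal S_{\mu,L}$ on a finite-dimensional space, and noise satisfying Assumption 1, such that D-ASG started at the optimum has*

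$$J_\infty\gtrsim\mathcal J\big(\alpha L\min\{\sqrt\delta,\kappa s\}\big).$$

When this bound exceeds the quadratic one by a large enough constant factor, the proof gives it for $\sigma^{-2}\limsup_k\operatorname{Var}(\bar x^{(k)})$. Averaging the final iterates therefore does not remove the error.

**Corollary 4.** *Consider the worst case over common objectives, with even $N\ge\kappa$ and $N\to\infty$. The other parameters may vary with $N$.*

1. *Communication gives no gain in order, meaning $J_\infty\asymp\sqrt\alpha/\mu^{3/2}$, if and only if $\alpha L\gtrsim\sqrt\delta(\delta+s)$.*
2. *Linear speedup, meaning $J_\infty\asymp\sqrt\alpha/(N\mu^{3/2})$, holds if and only if*

$$\frac1{\sqrt{\alpha\mu}}\gtrsim\min\left\{\frac{\sqrt{\kappa N}}{\delta^{3/4}},\ \kappa\sqrt{\frac N\delta},\ \Big(\frac{\kappa^2N}{\delta^2}\Big)^{1/3}\right\}.$$

3. *The ratio to the quadratic worst case is $O(\kappa^2)$. It has this order when $\kappa s\le\sqrt\delta$ and $N\ge\delta(\delta+s)/s^3$.*

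For example, take $\alpha=1/(4L)$ and $\delta=1/4$. On quadratics, communication multiplies the worst-case variance by a factor of order $1/N+\kappa^{-3/2}$. On general objectives the factor is of order one, although the matrix $W$ in our construction is supported on the complete graph.

### 3.2 Additive Gaussian noise

The noise in Theorem 3 depends on time and on the query point, as Assumption 1 permits. The next result uses neither dependence.

**Theorem 5.** *There are absolute constants $\delta_0,N_0>0$ with the following property. Let $s\le\delta\le\min\{\alpha L,\delta_0\}$, $N\ge N_0$ and $W=(1-\delta)I+\delta\mathbf 1\mathbf 1^T/N$. For every $T$ there are a common $f\in\mathcal S_{\mu,L}$, i.i.d. additive Gaussian noise with covariance of trace $\sigma^2$, and a random initialization $(x^{(0)},x^{(-1)})$, such that*

$$\mathbb E\|\bar x^{(k)}-x_*\|^2\gtrsim\frac{\sigma^2\sqrt\alpha}{\mu^{3/2}}\qquad\text{for all }0\le k\le T.$$

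*The mean squared distance of the initialization from the optimum does not depend on $T$.*

In this range, any dimension-free bound consisting of a vanishing bias term and a variance term must have the variance term of a single agent. For quadratics, that term improves by a factor $O(1/N+s)$.

## 4 Conclusion

We determined the worst-case robustness of D-ASG for a common objective and even $N\ge\kappa$, and found that quadratics understate it by a factor of up to $\kappa^2$. Three questions remain open. For heterogeneous objectives with $\kappa s>\sqrt\delta$, our bounds can differ by up to $\delta^{-1/2}$. Our lower bound chooses the network and uses high dimension, so fixed graphs or low dimensions may behave better. For Gaussian noise, Theorem 5 covers arbitrarily long horizons but does not determine the stationary variance of a fixed instance.

## Appendix A. Intermediate Results

Put

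$$\ell=\alpha L,\qquad\omega=\sqrt\delta,\qquad b=\delta+s,\qquad a=(\delta b)^{-1/2}.$$

After multiplying the objectives by $\alpha$ and rescaling space by $\alpha\sigma$, we may assume $\alpha=\sigma=1$ and $f_j\in\mathcal S_{s^2,\ell}$. Then $\kappa s=\ell/s$ and $\mathcal J(t)=s^{-3}(1/N+\min\{1,ta^2\})$.

Define polynomials in $\lambda$ by $G_0=Y_0=0$, $G_1=1$ and

$$Y_t=(1+\beta)G_t-\beta G_{t-1},\qquad G_{t+1}=\lambda Y_t\qquad(t\ge1).$$

They are the responses of $x^{(t)}$ and $y^{(t)}$ to a unit input at time $0$ in the recursion $x^{(k+1)}=\lambda y^{(k)}+\text{input}$.

**Lemma 6.** *Write $\lambda=1-s^2-\eta$ with $0\le\eta\le1-s^2$. Define $\theta\in[0,\pi/2]$ by $\sin^2\theta=\eta/(1-s^2)$, and let $r=(1-s)\cos\theta$.*

*(a) $G_t=r^{t-1}\sin(t\theta)/\sin\theta$, interpreted by continuity at $\theta=0$. In particular $|G_t|\le t(1-s)^{t-1}$.*

*(b) If $\eta>0$, then $|G_t|+|Y_t|\lesssim\eta^{-1/2}e^{-(s+\eta)t/2}$. If $\eta\ge s^2$, then $|Y_{t+1}-Y_t|\lesssim e^{-(s+\eta)t/2}$.*

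*(c) For two such values $\lambda_\pm$ and $|\Lambda|\le1$,*

$$\sum_{t\ge0}\Lambda^tG^+_{t+1}G^-_{t+1}=\frac{1-(r_+r_-\Lambda)^2}{\prod_{\pm,\pm}\big(1-r_+r_-\Lambda e^{\mathrm i(\pm\theta_+\pm\theta_-)}\big)}.$$

*Proof.* The roots of $p^2-(1+\beta)\lambda p+\beta\lambda$ are $p=re^{\mathrm i\theta}$ and $\bar p$, which gives (a).

For (b), use $r\le e^{-(s+\eta)/2}$ and $\sin\theta\ge\sqrt\eta$. For the differences, use also $|G_{t+1}-G_t|\le r^{t-1}|1-p|/\sin\theta$ for $t\ge1$, and $|1-p|^2=s^2+\eta$.

For (c), expand the sines and sum four geometric series. ∎

The next lemma is the standard Lyapunov estimate, stated for an inexact oracle and an arbitrary comparison point.

**Lemma 7.** *Let $y=(1+\beta)x-\beta x^-$ and $x^+=y-g-\xi$, where only $\xi$ is random and $\mathbb E\xi=0$. Suppose that, for some numbers $c,\varepsilon$ and all $p$,*

$$\tfrac{s^2}2\|p-y\|^2\le h(p)-c-\langle g,p-y\rangle\le\tfrac12\|p-y\|^2+\varepsilon.\tag{2}$$

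*Fix any $p_*$. Put $v=x^-+(x-x^-)/s$ and $V=h(x)-h(p_*)+\frac{s^2}2\|v-p_*\|^2$. Then*

$$\mathbb EV^+\le(1-s)V+\varepsilon+\mathbb E\|\xi\|^2.$$

*Proof.* The upper bound in (2) gives

$$\mathbb Eh(x^+)\le c-\tfrac12\|g\|^2+\tfrac12\mathbb E\|\xi\|^2+\varepsilon.$$

We have $sv^+=s((1-s)v+sy)-g-\xi$ and $s((1-s)v+sy)=y-(1-s)x$. Hence

$$\begin{aligned}\tfrac{s^2}2\mathbb E\|v^+-p_*\|^2\le{}&(1-s)\tfrac{s^2}2\|v-p_*\|^2+\tfrac{s^3}2\|y-p_*\|^2\\&+\langle g,(1-s)x+sp_*-y\rangle+\tfrac12\|g\|^2+\tfrac12\mathbb E\|\xi\|^2.\end{aligned}$$

Add the two inequalities. Then apply the lower bound in (2) at $x$ and $p_*$, with weights $1-s$ and $s$. ∎

## Appendix B. Proofs of Main Results in Section 2

### B.1 Proof of Theorem 1

Let $h(x)=F(x)+\frac12x^T(I-W)x$, which belongs to $\mathcal S_{s^2,1}$. Lemma 7 with $p_*=x^\infty$ gives the known bound $E_\infty\le2/s^3$.

**Arbitrary objectives.** Let $\Pi=I-\mathbf 1\mathbf 1^T/N$ and $\tilde F=F-\frac{s^2}2\|\cdot\|^2$. Define

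$$u^{(k)}=-\sum_{t=1}^kG_t(W-s^2I)\,\Pi\xi^{(k-t)},$$

and define $\hat u^{(k)}$ in the same way with $Y_t$. The noise terms are martingale differences, so Lemma 6(b) gives $\mathbb E\|u\|^2+\mathbb E\|\hat u\|^2\lesssim Na^2$.

The sequences $x'=x-u$ and $y'=y-\hat u$ satisfy

$$x'^+=y'-g-(I-\Pi)\xi,\qquad g=(I-W+s^2I)y'+\nabla\tilde F(y'+\hat u).$$

Independence across nodes gives $\mathbb E\|(I-\Pi)\xi\|^2\le1$. We bound the Lyapunov function $V_k$ of $x'$ in two ways.

First, the error at $p$ of the tangent to $\tilde F$ at $y'+\hat u$ lies between $0$ and $(\ell-s^2)(\|p-y'\|^2+\|\hat u\|^2)$. Since $2\ell\le\lambda_N$, condition (2) holds with $\varepsilon=\ell\|\hat u\|^2$. Therefore

$$\limsup\mathbb EV_k\lesssim(1+N\ell a^2)/s.$$

Second, $g=\nabla h(y')+e$ with $\|e\|\le\ell\|\hat u\|$. The function $\sqrt{h-\min h}$ is $2^{-1/2}$-Lipschitz, so shifting $x'^+$ by $e$ changes $\sqrt{V^+}$ by at most $\|e\|$. Lemma 7 and Minkowski's inequality give

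$$\sqrt{\mathbb EV_{k+1}}\le\sqrt{(1-s)\mathbb EV_k+1}+O(\ell a\sqrt N).$$

Thus $\limsup\mathbb EV_k\lesssim1/s+N\ell^2a^2/s^2$.

Since $\|x'-x^\infty\|^2\le2V/s^2$, the two bounds yield

$$E_\infty\lesssim a^2+s^{-3}\big(1/N+\ell a^2\min\{1,\ell/s\}\big).$$

The term $a^2$ is absorbed because $\ell\ge s^2$. This proves the first claim.

**A common objective.** It remains to prove $E_\infty\lesssim s^{-3}(1/N+\ell\omega a^2)$. We may assume that $\ell\omega a^2=\ell/(\omega b)$ is below a small absolute constant, since otherwise $E_\infty\le2/s^3$ suffices. As $\ell\ge s^2$, this forces $\omega\ge s$.

Let $q_k=\Pi y^{(k)}$. Up to a term that tends to zero,

$$q_k=-\sum_{t=1}^kY_t(W-s^2I)\,\Pi\big(\xi^{(k-t)}+\nabla\tilde F(y^{(k-t)})\big).$$

For a common objective, $\Pi\nabla\tilde F$ vanishes at consensus points, so $\|\Pi\nabla\tilde F(y)\|\le\ell\|\Pi y\|$. Lemma 6(b) gives

$$\|q_k\|_{L^2}\lesssim o(1)+a\sqrt N+\frac\ell\omega\sum_{t=1}^ke^{-bt/2}\|q_{k-t}\|_{L^2}.$$

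The kernel, including the implied constant, has mass at most $1/2$. Hence $\limsup\|q_k\|_{L^2}\lesssim a\sqrt N$. The same representation with the kernels $G_t$ and $Y_{t+1}-Y_t$ then gives

$$\limsup\|\Pi x^{(k)}\|_{L^2}\lesssim a\sqrt N,\qquad\limsup\|q_{k+1}-q_k\|_{L^2}\lesssim\omega a\sqrt N.$$

At time $k$, the node average takes an accelerated step on

$$h_k(p)=\frac1N\sum_jf(p+q_{k,j}),\qquad h_k\in\mathcal S_{s^2,\ell},$$

with noise variance at most $1/N$. Because $\sum_jq_{k,j}=0$, we have, uniformly in $p$,

$$0\le h_k-f\le\frac\ell{2N}\|q_k\|^2,\qquad|h_{k+1}-h_k|\le\frac\ell N\big(\|q_k\|+\|q_{k+1}\|\big)\|q_{k+1}-q_k\|.$$

Apply Lemma 7 conditionally with $h=h_k$ and $p_*=x_*$, and then replace $h_k$ by $h_{k+1}$. This gives $\limsup\mathbb EV_k\lesssim(1/N+\ell\omega a^2)/s$. Also,

$$\tfrac{s^2}2\|\bar x^{(k)}-x_*\|^2\le V_k+\tfrac\ell{2N}\|q_k\|^2.$$

Therefore $E_\infty\lesssim s^{-3}(1/N+\ell\omega a^2)+\ell a^2/s^2+a^2$. The last two terms are absorbed because $\omega\ge s$ and $\ell\ge s^2$. ∎

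### B.2 Proof of Proposition 2

Diagonalize $W$ and the Hessian. The consensus modes receive total noise variance at most $1$. The other modes receive at most $N$ and have $\eta\ge\delta$. Lemma 6(a,b) gives the upper bound.

For the lower bound, take $f(x)=s^2x^2/2$, unit-variance i.i.d. noise, and $W=(1-\delta)I+\delta\mathbf 1\mathbf 1^T/N$. By Lemma 6(c), each mode has limiting variance

$$\sum_tG_t^2=\frac{1+\beta\lambda}{(1-\lambda)(1-\beta\lambda)(1+(1+2\beta)\lambda)}\gtrsim\frac1{(\eta+s^2)(\eta+s)}.$$

One mode has $\eta=0$ and the other $N-1$ have $\eta=\delta$. ∎

## Appendix C. Proofs of Main Results in Section 3

Both constructions use variables $(u,w,z)$. The vector $u$ lies in a real Hilbert space and receives the noise. The variable $w=|w|e^{\mathrm i\varphi}\in\mathbb C$ rotates, and $z\in\mathbb R$ is the direction of least curvature.

We couple $u$ to $w$ as follows. Let $Q$ be a complex-valued function whose real and imaginary parts are quadratic forms, with $|Q(u)|\le\|u\|^2$. Let $\psi:\mathbb C\times\mathbb R\to\mathbb R$ be smooth and vanish when its second argument is at least $C_0$. Assume its derivatives of orders $0,1,2$ are bounded by $C_0$ on $\{(q,t):|q|\le t\}$. A *coupling* is a function

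$$g(u,w)=\epsilon\tau^2\,\psi\Big(\frac{e^{-\mathrm in\varphi}Q(u)}{\tau^2},\frac{\|u\|^2}{\tau^2}\Big),\qquad\tau=\frac{a|w|}R,\qquad g(u,0)=0,\tag{3}$$

possibly composed with an orthogonal projection of $u$.

**Lemma 8.** *For every $C_0\ge1$ there is $c_0>0$ with the following property. Suppose*

$$s/c_0\le\nu\le c_0\min\{1,\ell/s\},\qquad0<\epsilon\le c_0\ell,\qquad B\ge1/C_0,\qquad\rho\in\{1,e^s\}.$$

*Then there are an integer $n\ge1$, numbers $R,Z>0$ and a function $f_0(w,z)$ such that:*

*(a) $Z^2\ge B\epsilon\nu a^2/(200s^3)$.*

*(b) If $\frac\ell3I\preceq H\preceq\frac{2\ell}3I$, then $\frac12\langle u,Hu\rangle+f_0(w,z)$ plus at most two couplings belongs to $\mathcal S_{s^2,\ell}$ and is minimized at $0$.*

*(c) The points $(w_k,z_k)=\rho^k(Re^{\mathrm i\nu k/n},Z)$ are the query points of a noiseless accelerated trajectory in $(w,z)$, provided the total coupling at these points satisfies*

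$$\partial_{|w|}g=0,\qquad\partial_\varphi g=-n\epsilon Ba^2\rho^{2k}.\tag{4}$$

*The $z$-coordinate of the $k$-th iterate is at least $z_k/2$.*

The proof is in Appendix D. It remains to make the noise produce (4).

### C.1 Proof of Theorem 3

We will choose a small absolute constant $c_1$, and then a large absolute constant $M$.

**Step 1: Reduction.** Let $\Phi=\min\{1,\ell a^2\min\{\omega,\ell/s\}\}$. Proposition 2 already gives the result in three cases:

- if $\omega<Ms$, because then $s^3a^2\ge1/(2M^4)$;
- if $\kappa<M$, because then $\Phi\le M^2\min\{1,s^3a^2\}$;
- if $N\Phi<M$, because then the $1/N$ term suffices.

Exclude these cases. If $\ell>\omega b$, decrease $\ell$ to $\omega b$. This shrinks the function class and preserves $\Phi=1$ and $M\le\kappa\le N$. We may therefore assume

$$\ell\le\omega b\le\delta,\quad\min\{\omega,\ell/s\}\ge Ms,\quad N\ge\kappa,\quad N\Phi\ge M,\quad\Phi=\ell a^2\min\{\omega,\ell/s\}.\tag{5}$$

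Set $\nu=c_1\min\{\omega,\ell/s\}$, $\epsilon=c_1\ell$, $\rho=e^s$ and $H=\frac\ell2I$.

**Step 2: The network and a linear system.** Partition the nodes into pairs. Let $\Pi_-$ be the projection onto the vectors that are antisymmetric within every pair, and put

$$W=(1-\delta)I+\delta\mathbf 1\mathbf 1^T/N-\Delta\Pi_-.$$

In the notation of Lemma 6, the eigenvalues of $W-\frac\ell2I$ correspond to

$$\eta_0=\ell/2-s^2,\qquad\eta_+=\eta_0+\delta,\qquad\eta_-=\eta_++\Delta.$$

Choose $\Delta$ so that $\theta_-=\theta_++\nu$. Since $\eta_+\asymp\delta$, we have $0<\Delta\lesssim c_1\delta$. For small $c_1$, $W$ therefore has positive entries and $\lambda_N\ge1/2$, so Assumption 2 holds. Define

$$\Lambda=\rho^{-2}e^{-\mathrm i\nu},\qquad A_0=a^{-2}\sum_{t\ge1}\Lambda^tY_t^+Y_t^-.$$

For a pair $P=\{j,j'\}$, consider the real-linear recursion on $\mathbb C^N$

$$x^{(k+1)}=\big(W-\tfrac\ell2I\big)y^{(k)}-\Gamma_ky^{(k)},\qquad\Gamma_ky=\frac{2\mathrm i\epsilon e^{\mathrm i\nu k}}{\overline{A_0}}\big(\overline{y_j}\,e_j-\overline{y_{j'}}\,e_{j'}\big).\tag{6}$$

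Let $U_t\in\mathbb C^N$ be its $y$-response to the input $e_j$ at time $0$, and let

$$A=a^{-2}\sum_{t\ge1}\Lambda^t\big(U_t(j)^2-U_t(j')^2\big).$$

By symmetry, $A$ does not depend on the pair.

**Lemma 9.** *There is an absolute constant $C_2$ such that, for all sufficiently small $c_1$ and large $M$,*

$$C_2^{-1}\le|A_0|\le C_2,\qquad\sum_t\big(|U_t(j)|^2+|U_t(j')|^2\big)\le C_2a^2,\qquad|A/A_0-1|\le\tfrac14.$$

The proof is in Appendix D. Choose

$$\psi(q,t)=\operatorname{Im}(q/A_0)\,\varsigma\big(\operatorname{Re}(q/A_0)\big)\,\psi_0(t).$$

Here $\varsigma$ is smooth and odd, equals $0$ on $[0,\frac14]$, and equals $1$ on $[\frac12,\infty)$. The smooth cutoff $\psi_0$ equals $1$ for $t\le C_2+1$ and $0$ for $t\ge C_2+2$.

This fixes an absolute $C_0\ge2$, and hence $c_0$. Take $c_1\le c_0$ and $M\ge1/(c_0c_1)$. Lemma 8 applies with $B=\operatorname{Re}(A/A_0)$, and gives $Z^2\gtrsim\Phi/s^3$.

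**Step 3: An exact trajectory for $k\le0$.** For now, let $u$ have one complex coordinate for each node and each time $k_0<0$. The block $u^P$ consists of the coordinates belonging to the pair $P$. Let $Q_P(u)$ be the sum of their complex squares, and let $g_P$ be the corresponding coupling.

At time $k_0$, node $j$ injects noise $\pm\rho^{k_0}e^{\mathrm i\nu k_0/2}$ into its new coordinate. Its partner $j'$ injects $\pm\mathrm i\rho^{k_0}e^{\mathrm i\nu k_0/2}$ into its own new coordinate. All signs are independent and uniform. Let every coordinate of $u^P$ evolve by (6), and let all nodes have the $(w,z)$ query points of Lemma 8(c).

Let $S$ swap $j$ and $j'$. It commutes with $W$, and

$$\Gamma_k(e^{\mathrm i\nu k_0/2}y)=e^{\mathrm i\nu k_0/2}\Gamma_{k-k_0}y,\qquad\Gamma_k(\mathrm iSy)=\mathrm iS\Gamma_ky.$$

The two inputs therefore have responses $\pm\rho^{k_0}e^{\mathrm i\nu k_0/2}U_{k-k_0}$ and $\pm\mathrm i\rho^{k_0}e^{\mathrm i\nu k_0/2}SU_{k-k_0}$. Squaring removes the signs. Hence, at the query points at time $k$,

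$$e^{-\mathrm i\nu k}Q_P=\begin{cases}Aa^2\rho^{2k}&\text{at node }j,\\-Aa^2\rho^{2k}&\text{at node }j',\\0&\text{at all other nodes.}\end{cases}\tag{7}$$

Also $\|u^P\|^2\le C_2a^2\rho^{2k}$ at $j$ and $j'$, and $\tau=a\rho^k$.

It follows that $g_P$ vanishes near the query points of nodes outside $P$. Near those of $j$ and $j'$, respectively, it equals

$$\pm\epsilon\operatorname{Im}\big(e^{-\mathrm in\varphi}Q_P(u)/A_0\big).$$

The $u$-gradient of this function is the term $\Gamma_k$ in (6). By (7), its $w$-derivatives satisfy (4) at both nodes. The matrix $W$ acts trivially on the shared coordinates $(w,z)$. Thus, for every choice of signs, we have an exact trajectory of (1) in which the nodes of $P$ use the objective $\frac\ell4\|u\|^2+f_0+g_P$.

**Step 4: One objective in finite dimension.** Fix a large $T$. At time $-T$, each coordinate of $u^P$ that has already received noise has a state $\mathbf v\in\mathbb R^{4N}$, consisting of its two latest values at all nodes.

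The response in (6) is square summable, because it is the response of a stable recursion to the square-summable input $\Gamma_tU_t$. Hence $\sum\|\mathbf v\|^2\le C'\rho^{-2T}$, with $C'$ independent of $T$.

Later values of $Q_P$ and $\|u^P\|^2$ depend on these states only through the matrix $\sum\mathbf v\mathbf v^T$. Factor this matrix to replace them by $4N$ deterministic states. The trajectory on $[-T,0]$ is now finite-dimensional, and its initial state tends to $0$ as $T\to\infty$.

Collect the origin and the finitely many query points, over all nodes, times and signs, together with their function values and gradients. By (7), any two of these triples come from a single function $\frac\ell4\|u\|^2+f_0$ plus at most two couplings. That function lies in $\mathcal S_{s^2,\ell}$ by Lemma 8(b).

Theorem 4 of Taylor et al. (2017) characterizes $\mathcal S_{\mu,L}$-interpolability of finitely many triples, for $\mu<L$, by one inequality for each ordered pair. So a finite family is interpolable whenever each pair in it is. We obtain one $f\in\mathcal S_{s^2,\ell}$, minimized at $0$, that produces the same trajectories.

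**Step 5: The noise.** Starting from rest at $0$, two consecutive inputs can set any state $(x^{(-T)},x^{(-T-1)})$. The required inputs tend to zero as $T\to\infty$.

Let $\pi_0=1/(4N)$. In each of these two steps, each node uses its required input with probability $1-\pi_0$, and $-(1-\pi_0)/\pi_0$ times that input otherwise. This noise has mean zero, and has variance at most $1$ for large $T$. All $2N$ inputs are correct with probability at least $1/2$. In that event the noise of Step 3 brings the $z$-coordinate of every node to at least $Z/2$ at time $0$.

To turn this displacement into variance, we switch the construction on at random. Add a separate scalar coordinate with quadratic objective of curvature $\mu'\in[s^2,\ell]$. At time $-T-4$, node $1$ injects a uniform sign into it. After $t$ steps, this coordinate of the query vector is $\pm Y_t(W-\mu'I)e_1$.

For $t\ge2$, each entry is a nonzero polynomial in $\mu'$, because $Y_t$ has degree $t-1$ and $W$ has positive entries. Choose $\mu'$ so that no entry vanishes for $2\le t\le T+3$. Every node can then read the sign from its own query point at all times from $-T-2$ to $-1$. It applies the noise described above only if it reads $+$. This satisfies Assumption 1.

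At the end of this episode, $\bar z=0$ with probability at least $1/2$, and $\bar z\ge Z/2$ with probability at least $1/4$. Hence $\operatorname{Var}(\bar z)\ge Z^2/32$.

Finally, shift time and repeat the episode indefinitely, with noiseless pauses in between. Noiseless D-ASG converges, so the pauses can be chosen to make the initial states of successive episodes tend uniformly to zero. An episode has finitely many outcomes and its sign tests are strict, so each outcome is continuous in the initial state at zero. Therefore

$$J_\infty\ge\limsup_k\operatorname{Var}(\bar x^{(k)})\ge Z^2/32\gtrsim\Phi/s^3.$$

Since $\Phi\ge1/N$, this proves the theorem. ∎

### C.2 Proof of Corollary 4

By Theorems 1 and 3, the worst case has order $s^{-3}(1/N+\Phi)$, where

$$\Phi\asymp\min\Big\{1,\ \frac{\kappa s^2}{\delta^{3/2}},\ \frac{\kappa s}{\sqrt\delta},\ \frac{\kappa^2s^2}\delta,\ \frac{\kappa^2s^3}{\delta^2}\Big\}.$$

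All entries are bounded below exactly when the second and third are, which proves part 1. The third entry is the geometric mean of the first and fourth, so it may be dropped. Solving $\Phi\lesssim1/N$ then gives part 2. Part 3 follows by comparison with Proposition 2. ∎

### C.3 Proof of Theorem 5

Decrease $\ell$ to $\delta$. Since $s\le\delta$, we have $a\asymp1/\delta$.

Let $u=(p,q)\in\mathbb R^D\times\mathbb C^D$, and let $H$ equal $2\delta/3$ on $p$ and $\delta/3$ on $q$. The noise is $\mathcal N(0,I_D/D)$ in $p$ and zero elsewhere. Take

$$Q(u)=\sum_{l=1}^Dp_lq_l,\qquad\rho=1,\qquad\epsilon=c_2\delta^{3/2},$$

where $c_2$ is a small absolute constant. Let $\psi$ be the real part of its first argument, times a cutoff in its second argument.

Let $Y^p,Y^q$ be the kernels of Lemma 6 for $p,q$ in the disagreement modes, with parameters $(r_p,\theta_p)$ and $(r_q,\theta_q)$. Put $\nu=\theta_p-\theta_q$. Then $\theta_p,\theta_q,\nu\asymp\omega$ and $1-r_p,\,1-r_q\asymp\delta$.

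**The linear system.** Prescribe $n\varphi=\nu k$ and ignore the cutoff for now. The coupling has gradients $\epsilon\operatorname{Re}(e^{-\mathrm i\nu k}q)$ in $p$ and $\epsilon e^{\mathrm i\nu k}p$ in $q$. The resulting system decouples over the eigenvectors of $W$, and is time invariant in $(p,e^{-\mathrm i\nu k}q)$.

Every mode has $\eta\asymp\delta$, so its kernels have $\ell^1$ norm $O(\delta^{-3/2})$ and $\ell^2$ norm $O(a)$. For small $c_2$, a Neumann series gives a stationary Gaussian solution that is exchangeable over the nodes. In each mode its query points satisfy, in $L^2$,

$$p_k=p_k^0+O(c_2^2a),\qquad q_k=-\epsilon\sum_{t\ge1}Y_t^qe^{\mathrm i\nu(k-t)}p^0_{k-t}+O(c_2^3a).$$

Here $p^0$ is the uncoupled solution, and the consensus mode uses its own kernels. That mode has weight $1/N$ at each node. Thus $\mathbb E\|u\|^2\lesssim a^2$ at each node, and

$$B:=-a^{-2}\,\mathbb E\operatorname{Im}(e^{-\mathrm i\nu k}Q)=-\epsilon a^{-2}\Sigma+O(c_2^3+c_2/N),$$

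where

$$\Sigma=\sum_{t,m\ge1}Y_t^q\,Y_m^p\,Y_{m+t}^p\sin(\nu t).$$

**The sign of $\Sigma$.** By Lemma 6(a), $Y_t=r^t\sin((t+1)\theta)/(\lambda\sin\theta)$ for $t\ge1$. Summing over $m$ gives

$$\sum_{m\ge1}Y_m^pY_{m+t}^p=\frac{r_p^t}{2\lambda_p^2\sin^2\theta_p}\Big(\frac{r_p^2}{1-r_p^2}\cos(t\theta_p)+O(1/\omega)\Big).$$

The product $\cos(t\theta_p)\sin((t+1)\theta_q)\sin(\nu t)$ equals $-\frac14\cos\theta_q$ plus sinusoids of frequencies $2\theta_p$, $2\theta_q$ and $2\nu$. Each sinusoid sums to $O(1/\omega)$ against $(r_pr_q)^t$. Hence, for small $\delta_0$,

$$-\Sigma\asymp\omega^{-3}\delta^{-2}.$$

Fixing $c_2$ small and $N_0$ large gives $B\gtrsim c_2$.

**The nonlinear system.** Let the cutoff equal $1$ up to an absolute constant exceeding $2\mathbb E\|u\|^2/a^2$. This and the bound on $B$ fix $C_0$. For small $\delta_0$, Lemma 8 applies. It gives a common objective in $\mathcal S_{s^2,\ell}$, with $Z^2\gtrsim\epsilon\nu a^2/s^3\asymp s^{-3}$.

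Combine the stationary linear solution with the orbit of Lemma 8(c). As $D\to\infty$, the law of large numbers shows that $Q$ and $\|u\|^2$ converge in probability to their means at every node and every time $k\le T$. Where the cutoff equals $1$, we have $\partial_{|w|}g=0$ and $\partial_\varphi g=n\epsilon\operatorname{Im}(e^{-\mathrm i\nu k}Q)$. So the combined process satisfies (1) up to residuals that tend to zero in probability.

Start D-ASG from the same state, with the same noise. One step of (1) is Lipschitz uniformly in $D$, so the difference between the two processes on $[0,T]$ tends to zero in probability. For large $D$, it follows that $\mathbb E\|\bar x^{(k)}-x_*\|^2\ge Z^2/8$ for all $k\le T$. The second moment of the initial state depends on neither $D$ nor $T$. ∎

## Appendix D. Proofs of Technical Lemmas

### D.1 Proof of Lemma 8

**Curvature of a coupling.** Differentiate (3) in a direction $(u',w')$, and put $X=\|u'\|+na|w'|/R$. On the support of $g$ we have $\|u\|\le\sqrt{C_0}\,\tau$. For $l=1,2$, the $l$-th derivatives of both arguments of $\psi$ are therefore $O((X/\tau)^l)$, and that of $\tau^2$ is $O(\tau^2(X/\tau)^l)$. These constants depend only on $C_0$. Hence

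$$|g''|\le C_1\epsilon\Big(\|u'\|^2+\frac{n^2a^2}{R^2}|w'|^2\Big),\qquad C_1=C_1(C_0).\tag{8}$$

The function (3) is smooth away from the origin and homogeneous of degree two. It is therefore $C^1$ with $\nabla g(0)=0$, and (8) bounds its curvature along every line.

**Parameters.** Choose $K$ large in terms of $C_0$, and then $c_0$ small in terms of $K$ and $C_0$. Let $n=\lfloor\sqrt{\nu/s}/K\rfloor\ge1$ and $\Omega=\nu/n$. Then

$$K^2s^2/c_0\le K^2s\nu\le\Omega^2\le4K^2s\nu\le4K^2c_0\min\{s,\ell\}.\tag{9}$$

A geometric sequence with ratio $\zeta$ solves the accelerated recursion exactly when the gradient at each query point $y$ is $\chi(\zeta)y$, where

$$\chi(\zeta)=-\frac{(\zeta-1)(\zeta-\beta)}{(1+\beta)\zeta-\beta}.$$

For $\zeta=\rho e^{\mathrm i\Omega}$, expansion gives $\chi(\zeta)=-\log\zeta\,(\log\zeta+2s)+O(\Omega^3)$. By (9),

$$\chi(\rho e^{\mathrm i\Omega})=m-\mathrm im',\qquad\Omega^2/2\le m\le2\Omega^2,\qquad s\Omega\le m'\le5s\Omega.$$

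Also $0\le-\chi(\rho)\le4s^2$. Put

$$\gamma^2=\frac{s^2-\chi(\rho)}m\le\frac{10s^2}{\Omega^2}\le1,\qquad R^2=\frac{n\epsilon Ba^2}{m'},\qquad Z=\frac R{2\gamma}.$$

Since $n\Omega=\nu$, part (a) follows.

**The orbit.** Let $\mathcal K=\{(w,z):|w|\le\gamma z\}$, a convex cone, and define

$$f_0(w,z)=\frac m4|w|^2+\frac{s^2}2z^2+\frac{m(1+\gamma^2)}2\operatorname{dist}\big((w,z),\mathcal K\big)^2.$$

On the orbit, $|w|=2\gamma z>0$. Near such points the last term equals $\frac m2(|w|-\gamma z)^2$, so $\nabla f_0=(mw,\chi(\rho)z)$ on the orbit. Under (4), the coupling adds $\mathrm iw\,\partial_\varphi g/|w|^2=-\mathrm im'w$. The total gradient is $(\chi(\rho e^{\mathrm i\Omega})w,\chi(\rho)z)$, as required. The ratio of the $z$ query point to the $z$ iterate is $1+\beta-\beta/\rho\in[1,2]$. This proves (c).

**Convexity and smoothness.** We have

$$\frac{\epsilon n^2a^2}{R^2}=\frac{nm'}B\le5C_0s\nu\le\frac{10C_0m}{K^2}.$$

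By (8), two couplings have total curvature at most $\frac\ell6\|u'\|^2+\frac m4|w'|^2$ in absolute value. The distance term is convex and $2m$-smooth. The curvature of the whole function therefore lies between

$$\tfrac\ell6\|u'\|^2+\tfrac m4|w'|^2+s^2z'^2\qquad\text{and}\qquad\tfrac{5\ell}6\|u'\|^2+3m(|w'|^2+z'^2).$$

By (9), $4s^2\le m\le\ell/3$. This proves (b). ∎

### D.2 Proof of Lemma 9

**Kernel bounds.** Lemma 6(b) and (5) give

$$\|Y^\pm\|_2\lesssim a,\qquad\|Y^\pm\|_1\lesssim\frac1{\omega b}\le\frac1\ell,\qquad\frac{\|Y^0\|_1}N\lesssim\frac1{Ns\sqrt\ell}\le\frac1\ell.$$

Since $\Phi\le\ell a^2\kappa s$, we have $N^2\ge\kappa M/\Phi\ge M/(\ell sa^2)$. Therefore

$$\frac{\|Y^0\|_2}N\lesssim\frac1{N\sqrt{\ell s}}\le\frac a{\sqrt M}.$$

**The size of $A_0$.** Cauchy–Schwarz gives $|A_0|\lesssim1$. Put $r_*=r_+r_-\rho^{-2}$, so that $1-r_*\lesssim b\lesssim\omega$. As $\theta_--\theta_+=\nu$, Lemma 6(c) reads

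$$1+\lambda_+\lambda_-a^2A_0=\frac{1-r_*^2e^{-2\mathrm i\nu}}{(1-r_*)(1-r_*e^{-2\mathrm i\nu})(1-r_*e^{2\mathrm i\theta_+})(1-r_*e^{-2\mathrm i\theta_-})}.$$

The second factor in the denominator has modulus at most twice that of the numerator. The last two factors are $O(\omega)$. So the right side has modulus $\gtrsim1/(b\omega^2)=a^2$. This gives $|A_0|\gtrsim1$ whenever $\delta$ is below a suitable absolute constant $\delta_1$, since $a^2$ is then large.

If $\delta\ge\delta_1$, then $a\asymp1$, and the kernels and their $\theta$-derivatives decay exponentially at an absolute rate. Hence

$$a^2A_0=\sum_{t\ge1}\rho^{-2t}(Y_t^+)^2+O(\nu).$$

The sum is at least $\rho^{-2}$, so $|A_0|\gtrsim1$ for small $c_1$. In both cases the constants do not depend on $c_1$ or $M$.

**The perturbation.** Let $K_t$ be the $P\times P$ block of $Y_t(W-\frac\ell2I)$. Its antisymmetric eigenvalue is $Y_t^-$. Its symmetric eigenvalue is

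$$\tilde Y_t=(1-2/N)Y_t^++(2/N)Y_t^0.$$

The kernel bounds give $\sum_t\|K_t\|\lesssim1/\ell$ and $\|\tilde Y-Y^+\|_2\lesssim a/\sqrt M$.

On $P$, the response satisfies

$$U_t=U_t^0-\sum_{m=1}^{t-1}K_{t-m}\Gamma_mU_m,\qquad U_t^0=K_te_j.$$

Since $\|\Gamma_m\|\lesssim c_1\ell$, Young's convolution inequality on finite horizons gives $\|U|_P\|_2\lesssim a$ and $\|U|_P-U^0\|_2\lesssim c_1a$.

Finally, $U_t^0(j)^2-U_t^0(j')^2=\tilde Y_tY_t^-$. Cauchy–Schwarz yields $|A-A_0|\lesssim c_1+M^{-1/2}$, which is at most $|A_0|/4$ for small $c_1$ and large $M$. ∎
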